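# Rare Payoffs and the Limits of Learning in Bayesian Games with Binary Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beggs (2005) leaves open whether his kernel rule for learning cutoffs in supermodular Bayesian games avoids unstable equilibria, and whether it approaches equilibrium with any number of players. This paper shows that under his assumptions both answers are negative. For regular expected payoffs, compactly supported kernels, steps $1/n$ and bandwidths $n^{-\gamma}$, $1/5\le\gamma<1/2$, it also finds the exact condition for avoidance. If the second moment of payoffs over windows of types of width $r$ is of order $v(r)$, for a slowly growing $v$, then linearly unstable equilibria are avoided in every such game if and only if $\int_0^1dr/(rv(r))$ diverges.

Keywords: Bayesian games, learning, unstable equilibria, rare events, passive stochastic approximation

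JEL Nos: C72, D83

## 1. Introduction

Bayesian games with strategic complementarities often have several equilibria. It is customary to discard the unstable ones, on the ground that noise would carry adaptive players away from them. This paper determines how much must be assumed about payoffs for that argument to be valid.

The setting is that of Beggs (2005), published as Beggs (2009) and extended to more actions in Beggs (2015). Each player revises a cutoff using payoffs observed at nearby signals, by the passive stochastic approximation of Härdle and Nixdorf (1987). With two players and finite payoff variance, Beggs proves that play approaches the set of equilibria. He raises two possible improvements. Section 5.1 of Beggs (2005) describes it as plausible that linearly unstable equilibria are avoided. Section 6.1 suggests that convergence extends to any number of players if a conjecture of Benaïm (2000) is correct. Benaïm and Faure (2012) have since proved that conjecture for non-degenerate noise with bounded conditional moments of some order above two.

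Neither improvement holds under Beggs's assumptions. Three results are proved, for the steps and bandwidths of his rate of convergence theorem, compactly supported kernels and regular expected payoffs.

Firstly, take any equilibrium, stable or not, at which each player's marginal payoff rises steeply enough in his own cutoff. Fair lotteries of finite variance can be added to the expected payoffs so that, from any given initial cutoffs, play converges to it with probability as close to one as desired.

Secondly, the amount of noise needed is determined exactly. The conditional variance in the examples need only grow like $(\log(1/r))^{1+\eta}$, $\eta>0$, at distance $r$ from one type. If it grows no faster than $\log(1/r)$, unstable equilibria are avoided. The boundary is given by an integral test which does not depend on the bandwidth or the number of players.

Thirdly, whenever the test permits convergence to an unstable equilibrium, it also permits a supermodular game with seven players in which play cycles for ever with positive probability.

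Non-convergence to unstable points has been studied by Pemantle (1990), Brandière and Duflo (1996) and Benaïm (1999). The closest general results are those of Raimond and Tarrès (2023). These works bound the noise above and below by quantities of the same order. Here the two bounds drift apart, and the question is how fast they may do so. Qiu et al. (2026) dispense with a lower bound but require Lipschitz updates, whereas a player's update is discontinuous in his opponents' cutoffs. Li and Hu (2026) give a counterexample for subgradient descent. In the present examples the mean dynamic is smooth.

The mechanism recalls the peso problem (Krasker (1980)) and self-confirming equilibrium (Fudenberg and Levine (1993)). Players can fail to experience the consequences of deviations because those consequences are concentrated in rare events.

Section 2 gives an example. Sections 3 and 4 describe the games and the rule. Section 5 contains the results on unstable equilibria and Section 6 the result on cycles. Section 7 concludes. Proofs are in the Appendix.

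## 2. An Example

**Example 1** *(A Public Goods Game)*

Take the first example of Beggs (2005). Two players either contribute (action 0) or do not (action 1). A project worth 1 to each is completed if both contribute, and contributing costs player $i$ the amount $t_i$. His gain from action 1 is therefore $t_i-1+a_j$.

Let costs be independent and Normal with mean $1/2$, density $\phi$ and distribution function $\Phi$, and suppose that $b=\phi(1/2)>1$. If player $i$ contributes when $t_i\le k_i$, the mean dynamic of the learning rule is
$$\dot k_i=-\phi(k_i)\,(k_i-\Phi(k_j)).$$
The point $k^*=(1/2,1/2)$ is an equilibrium. The eigenvalues there are $-b\pm b^2$, so it is unstable.

Now let $a_j^*=\mathbf 1\{t_j>1/2\}$ and replace the gain by
$$t_i-1+a_j^*+(a_j-a_j^*)L_i,$$
where $L_i$ equals $1/p_i(t)$ with probability $p_i(t)$ and is zero otherwise. Expected payoffs, equilibria and the mean dynamic are unchanged. Until a lottery pays, however, each player is paid as if his opponent used the cutoff $1/2$, and so he moves towards $1/2$.

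The lottery matters only when $a_j\neq a_j^*$, which becomes rarer as the cutoffs approach $k^*$. For suitable $p_i$ the players may, with positive probability, never meet the payoffs which make $k^*$ unstable.

## 3. The Model

There are $m\ge2$ players, each with actions $\{0,1\}$. The vector of types $t\in\mathbb R^m$ has density $f$, and $t_0$ is a state of nature. The realised gain to player $i$ from action 1 over action 0 is $\Delta y_i(a_{-i},t_0,t)$. Its expectation given $t$ is $\Delta\pi_i(a_{-i},t)$.

Under cutoffs $k$, player $j$ plays $a_j=\mathbf 1\{t_j>k_j\}$. With these actions, let
$$H_i(k)=\int f(k_i,t_{-i})\,\Delta\pi_i(a_{-i},k_i,t_{-i})\,dt_{-i}.$$
The first assumption collects the conditions on the game in Beggs's convergence theorem.

**Assumption 1** *(a) $f$ is continuous and strictly positive.*

*(b) $\Delta\pi_i$ is strictly increasing in each $a_j$ and non-decreasing in $t$. The law of $t_{-i}$ given $t_i$ is stochastically non-decreasing in $t_i$.*

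*(c) For some $l>0$ and all $a_{-i}$, $E(\Delta\pi_i\mid t_i)$ is below $-l$ for all low enough $t_i$ and above $l$ for all high enough $t_i$.*

*(d) $H_i$ is bounded and $C^1$, and $\partial H_i/\partial k_i$ is bounded.*

*(e) $E\,\Delta y_i^2<\infty$ for all $a_{-i}$.*

The second concerns only types and expected payoffs. It holds in Example 1.

**Assumption 2** *$\Delta\pi_i$ is continuous in $t$ and $H$ is $C^2$. Each $t_i$ and each pair $(t_i,t_j)$ has a bounded density. The differences $\Delta\pi_i(a_{-i},t)-\Delta\pi_i(a'_{-i},t)$ are bounded, and $\int|\Delta\pi_i|^6f\,dt_{-i}$ is locally bounded in $t_i$.*

The equilibria in cutoff strategies are the zeroes of $H$. An equilibrium $k^*$ is *linearly unstable* if $J=-DH(k^*)$ has an eigenvalue with positive real part. A *version* of a game is a game with the same $f$ and $\Delta\pi_i$ which also satisfies Assumption 1(e). All versions have the same equilibria and the same $J$.

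A *gauge* is a non-increasing function $v:(0,\infty)\to[1,\infty)$ such that $v(r^2)/v(r)$ is bounded. A game has *variance of order $v$* if for each $R$ there is a $C$ such that
$$E\left[\Delta y_i^2\,;\,|t_i-x|\le r\right]\le C\,r\,v(r)\tag{1}$$
for all $i$, $a_{-i}$, $|x|\le R$ and $0<r\le1$. Here $E[Y;A]$ means $E[Y\mathbf 1_A]$. Locally bounded conditional variance corresponds to $v=1$. The results turn on whether
$$\int_0^1\frac{dr}{r\,v(r)}<\infty.\tag{2}$$

## 4. The Learning Rule

Types and states are drawn independently at stages $n=1,2,\ldots$. Starting from fixed cutoffs $k(1)$, players follow Beggs's rule
$$k_i(n+1)=k_i(n)-\frac{\alpha_n}{h_n}K\!\left(\frac{t_i(n)-k_i(n)}{h_n}\right)\Delta\tilde y_i(n),\tag{3}$$
where $\Delta\tilde y_i(n)$ is the realised gain against the actions played at stage $n$. Its mean dynamic is $\dot k=-H(k)$.

**Assumption 3** *$K$ is bounded and vanishes outside $[-1,1]$, with $\int K=1$ and $\int uK(u)\,du=0$. Also $\alpha_n=1/n$ and $h_n=n^{-\gamma}$, where $1/5\le\gamma<1/2$.*

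This implies Assumptions 11 and 12 of Beggs (2005) and includes his optimal choice $\gamma=1/5$. Write
$$\rho=\frac{1-\gamma}{2},\qquad s_n=n^{-\rho},\qquad v_n=v(1/n).$$
Then $\alpha_n/h_n=s_n^2$ and $h_ns_n^2=1/n$. The number $s_n$ is the usual size of the fluctuations of the cutoffs. Condition (2) is equivalent to $\sum_n1/(nv_n)<\infty$.

## 5. Convergence Results

Section 5.1 shows that (2) permits convergence to unstable equilibria. Section 5.2 shows that it is necessary.

### 5.1 Convergence to a Prescribed Equilibrium

**Theorem 1** *Let Assumptions 1–3 hold and let the gauge $v$ satisfy (2). Let $k^*$ be an equilibrium with*
$$\frac{\partial H_i}{\partial k_i}(k^*)>\rho\qquad\text{for all }i.\tag{4}$$
*There are versions $\Gamma_\varepsilon$, $0<\varepsilon<1$, each with variance of order $v$, such that from any initial cutoffs the probability that $k(n)\to k^*$ is positive, and tends to one as $\varepsilon\to0$.*

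Condition (4) involves only own effects, so $k^*$ may be arbitrarily unstable. It holds in Example 1, where the derivative is $b>1$. Whenever the derivatives are positive it holds after payoffs are multiplied by a large constant, which is equivalent to using steps $A/n$ with $A$ large. The versions depend on $k^*$, $\gamma$ and $v$, and the constant obtained in (1) is of order $1/\varepsilon$.

The intuition for (2) is as follows. Player $j$ departs from his equilibrium action on an interval of types of length about $s_n$. Player $i$ revises his cutoff with probability about $h_n$. A lottery on that interval which pays with probability $p$ adds about $s_n/p$ to the conditional variance, so $p$ can be as small as $s_n/v_n$. The chance that a prize affects learning at stage $n$ is then about
$$h_n\cdot s_n\cdot\frac{s_n}{v_n}=\frac1{nv_n}.$$
The main task in the proof is to achieve this at all stages with one lottery, which cannot depend on $n$.

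### 5.2 The Converse

**Theorem 2** *Let Assumptions 1–3 hold and let $k^*$ be a linearly unstable equilibrium. There is a neighbourhood $U$ of $k^*$ with the following property. If (2) fails for the gauge $v$, then in every version with variance of order $v$, almost surely $k(n)\notin U$ for infinitely many $n$.*

Together with Theorem 1, applied to Example 1, this gives the exact condition.

**Corollary** *Fix a rule satisfying Assumption 3 and a gauge $v$. The probability of convergence to each linearly unstable equilibrium is zero, in every game satisfying Assumptions 1–2 with variance of order $v$, if and only if $\int_0^1dr/(rv(r))=\infty$.*

Thus growth like $\log(1/r)\log\log(1/r)$ is harmless, while growth like $\log(1/r)(\log\log(1/r))^2$ is not.

## 6. An Extension: Cycles

In Theorem 1 the lotteries conceal the complementarities between players. A larger lottery can make a complement appear to be a substitute. This suffices to destroy convergence to equilibrium.

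**Example 2** *(Seven Players)*

Types are independent. Their common density is smooth, positive and symmetric about zero, equals $1/4$ on $[-1,1]$, and has Normal tails. Let $S$ be the cyclic shift on $\mathbb R^5$, $(Sk)_i=k_{i+1}$, let $e\in\mathbb R^5$ be the vector of ones, and put
$$J=\begin{pmatrix}4S+ee'/\sqrt5-(\sqrt5-1)I&e&10e\\ 2e'&-20&1\\ e'/5&1&-20\end{pmatrix}.$$
The expected gains are
$$\Delta\pi_i=-4J_{ii}t_i+16\sum_{j\ne i}J_{ij}\left(a_j-\tfrac12\right).$$
The diagonal entries of $J$ are negative and all others are positive, so Assumptions 1–2 hold with $\Delta y_i=\Delta\pi_i$. On $[-1,1]^7$ one has $P(t_j>k_j)=1/2-k_j/4$ and hence $-H(k)=Jk$.

**Theorem 3** *Let Assumption 3 hold and let the gauge $v$ satisfy (2). Example 2 has a version with variance of order $v$ and the following property. For any initial cutoffs and any neighbourhood $U$ of the origin, with positive probability the set of limit points of $k(n)$ is a periodic orbit of $\dot k=-H(k)$ which lies in $U$ and contains no equilibrium.*

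The first five cutoffs oscillate. Player 6 responds to any movement in their average. Player 7, whose payoff contains the lottery, responds to player 6 in the wrong direction and so pushes the average back.

The threshold is exact for this example too. The proof shows that $J$ has a pair of imaginary eigenvalues, so by the Perron–Frobenius theorem the origin is linearly unstable. If (2) fails, Theorem 2 excludes the conclusion of Theorem 3 in every version with variance of order $v$.

## 7. Conclusion

Finite payoff variance is enough for two players to learn an equilibrium. It is not enough for them to learn a stable one, or for seven players to learn one at all. For the rules considered, selection by stability requires a bound on conditional variance, which may grow logarithmically but little faster. No theorem of Beggs (2005) is contradicted; his rate of convergence result uses stronger moment conditions. Whether cycles can occur with three to six players is not settled here.

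## Appendix

$E_n$ and $P_n$ denote conditioning on the draws before stage $n$. For a sequence, $\Delta x_n=x_{n+1}-x_n$. The letters $c$ and $C$ denote positive constants, independent of $n$, which may change between lines.

Three facts are used repeatedly. The first is that $\{K\ge1/4\}$ has positive measure, since $\int_{-1}^1K=1$.

The second is that for any gauge and any $\eta>0$,
$$v(r')\le C_\eta\,(r/r')^\eta\,v(r)\qquad(0<r'\le r).\tag{5}$$
Indeed if $r\le1/2$ and $r^{2^{l+1}}<r'\le r^{2^l}$, then $v(r')\le C^{l+1}v(r)$ while $r/r'\ge2^{2^l-1}$. Larger $r$ are covered by $1\le v(r)\le v(1/2)$. In particular $v_n=O(n^\eta)$ and $\int_0^rv\le Crv(r)$.

For the third, fix $k^*$ and write $a_j^*=\mathbf 1\{t_j>k_j^*\}$.

**Lemma 1** *For each $i$ there is a bounded open box $B_i$ of types $t_{-i}$, on which $|t_j-k_j^*|>1/2$ for all $j\ne i$, such that $c\le|\Delta\pi_i(a^*_{-i},t)|\le C$ when $t_{-i}\in B_i$ and $t_i$ is near $k_i^*$.*

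*Proof.* Let $t_i=k_i^*$. By Assumption 1(b), $\Delta\pi_i(a_{-i}^*,t)$ is strictly larger when all the other types are $k_j^*+1$ than when they are $k_j^*-1$. One of the two values is non-zero, and continuity gives the box. ∎

### The Lotteries

Let $\kappa=\max\{1,\rho/\gamma\}$, so that $1\le\kappa\le2$. Define $q(0,y)=1$ and, for $x\neq0$,
$$q(x,y)=\frac{\left(|x|^\kappa+|y|\right)^{1+1/(4\kappa)}}{|x|^{1/4}\,v(|x|)}.$$
Put $q_{ij}(t)=q(t_i-k_i^*,t_j-k_j^*)$ and $p_{ij}=\varepsilon\min\{1,q_{ij}\}$.

Let $D_{ij}(a_{-i},t)$, $j\ne i$, be bounded functions which vanish when $a_j=a_j^*$. They are chosen below. Let $t_0$ be uniform on $(0,1)$ and independent of $t$, and set
$$g_i=\Delta\pi_i-\sum_{j\ne i}D_{ij},\qquad \Delta y_i=g_i+\sum_{j\ne i}D_{ij}\,\frac{\mathbf 1\{t_0\le p_{ij}\}}{p_{ij}}.\tag{6}$$

Let $\hat k(n)$ follow (3) with gains $g_i$, the same types and the same initial cutoffs. Define
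$$Q_{ij}(n)=q_{ij}(t(n))\,\mathbf 1\left\{|t_i(n)-\hat k_i(n)|\le h_n,\ |t_j(n)-k_j^*|\le|\hat k_j(n)-k_j^*|\right\}.$$
Let $Q$ be the sum of $Q_{ij}(n)$ over all $n$ and all pairs with $D_{ij}\not\equiv0$.

**Lemma 2** *Equation (6) defines a version with variance of order $v$. For every event $A$ determined by the sequence of types,*
$$P\left(A\text{ and }k(n)=\hat k(n)\text{ for all }n\right)\ge E\left[(1-\varepsilon)^Q;A\right].\tag{7}$$

*Proof.* Clearly $E(\Delta y_i\mid t)=\Delta\pi_i$, and
$$E\left((\Delta y_i-g_i)^2\mid t\right)\le\frac C\varepsilon\sum_{j\ne i}\left(1+\frac1{q_{ij}}\right).$$
Direct integration gives $\int_{\mathbb R}dy/q(x,y)=8\kappa\,v(|x|)$. By Assumption 2, for $t_i\ne k_i^*$ in a bounded set,
$$\int E(\Delta y_i^2\mid t)\,f\,dt_{-i}\le\frac C\varepsilon\,v(|t_i-k_i^*|).$$
Since $\int_0^rv\le Crv(r)$, this gives (1). Since $q(x,y)\ge1/v(1)$ for $|x|\ge1$, Assumption 1(e) follows as well.

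Now condition on all the types. They determine $\hat k$. Call stage $n$ bad if $t_0(n)\le p_{ij}(t(n))$ for a pair with $D_{ij}\not\equiv0$ and $Q_{ij}(n)>0$. If $Q_{ij}(n)=0$, then at cutoffs $\hat k(n)$ either player $i$ does not revise or $D_{ij}=0$. By induction, $k=\hat k$ throughout if no stage is bad.

The stages are bad independently. Stage $n$ is bad with probability at most $\varepsilon u_n$, where $u_n=\min\{1,\sum Q_{ij}(n)\}$ and the sum is over the same pairs. Since $1-\varepsilon u\ge(1-\varepsilon)^u$ on $[0,1]$, (7) follows. ∎

**Lemma 3** *Let (2) hold and fix $i\ne j$. Let $x_n$ be an adapted process in a Euclidean space, of which $\hat k_i(n)-k_i^*$ and $\hat k_j(n)-k_j^*$ are fixed linear functions. Let $N$ be an integer, $T\ge N$ a stopping time and $\mu>\rho$. Suppose that on $\{N\le n<T\}$:*

*(a) $|x_n|\le C$ and $|E_n\Delta x_n|\le C(|x_n|+s_n)/n$;*

*(b) $\langle x_n,E_n\Delta x_n\rangle\le(-\mu|x_n|^2+Cs_n|x_n|)/n$;*

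*(c) $E_n|\Delta x_n|^l\le Cs_n^l/n$ for $l=2,6$;*

*(d) $P_n\left(cs_n^2\le|\Delta\hat k_i(n)|\le Cs_n^2\right)\ge ch_n$.*

*Then, almost surely on $\{T=\infty\}$, $x_n\to0$ and $\sum_nQ_{ij}(n)<\infty$.*

*Proof.*

*Step 1: Moments*

Let $m_n=E[|x_n|^6;T>n]$ and $\rho<\mu'<\mu$. Taylor's theorem gives
$$|x+d|^6\le|x|^6+6|x|^4\langle x,d\rangle+C(|x|^4|d|^2+|d|^6).$$
By (b), (c) and Young's inequality,
$$m_{n+1}\le(1-6\mu'/n)\,m_n+Cs_n^6/n.$$
As $s_{n+1}^6\ge(1-6\rho/n)s_n^6$, induction from a large $n$ gives $m_n\le Cs_n^6$. Since $6\rho>1$ this is summable, so $x_n\to0$ on $\{T=\infty\}$. Moreover $X_n=1+|x_n|/s_n$ satisfies
$$E[X_n^6;T>n]\le C.\tag{8}$$

*Step 2: One Stage*

Put $\xi_n=\hat k_i(n)-k_i^*$ and $r_n=\max\{h_n,s_n\}$. Then $r_n^\kappa=s_n$. Also $v(r_n)\ge cv_n$, because $r_n\le n^{-1/8}$ and $v$ is a gauge.

If $Q_{ij}(n)>0$, the arguments of $q$ satisfy $|x-\xi_n|\le h_n$, $|x|\le Cr_nX_n$ and $|y|\le Cs_nX_n$. By (5), $1/v(|x|)\le CX_n^{1/4}/v(r_n)$. Hence
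$$q(x,y)\le\frac{Cs_n}{v_n}\,X_n^{\kappa+1/2}\left(\frac{r_n}{|x|}\right)^{1/4}.$$
The integral of $|x|^{-1/4}$ over $|x-\xi_n|\le h_n$ is at most $Ch_n(|\xi_n|+h_n)^{-1/4}$. The density of $(t_i,t_j)$ is bounded and $h_ns_n^2=1/n$, so
$$E_nQ_{ij}(n)\le\frac{C}{nv_n}\,X_n^{\kappa+3/2}\left(\frac{r_n}{|\xi_n|+h_n}\right)^{1/4}.\tag{9}$$

By (2), $\sum_l1/v_{2^l}<\infty$. It is therefore enough to prove that for $L\ge N$,
$$\sum_{L\le n<2L}E[Q_{ij}(n);T>n]\le C/v_L.\tag{10}$$
If $\gamma\le1/3$ then $r_n=h_n$, and (10) follows at once from (8) and (9).

*Step 3: Narrow Windows*

If $\gamma>1/3$ then $\kappa=1$ and $r_n=s_n$. One must bound the time which $\xi_n$ spends near zero. The argument is a discrete form of Tanaka's estimate of local time.

The function $\Lambda(x)=(x^2+h_L^2)^{3/4}$ is convex, with
$$|\Lambda'(x)|\le\tfrac32|x|^{1/2},\qquad\Lambda''(x)\ge\tfrac34(x^2+h_L^2)^{-1/4}.$$
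Its Taylor remainder is non-negative, and it may be retained on the event in (d) only. Using (a) and $s_n^2\le h_n$, one obtains for $L\le n<T\wedge2L$
$$E_n\Lambda(\xi_{n+1})-\Lambda(\xi_n)\ge\frac{cs_n^2}{n}(|\xi_n|+h_n)^{-1/2}-\frac Cn\,(s_nX_n)^{3/2}.\tag{11}$$

On $\{T>L\}$, write $\xi_{T\wedge2L}$ as the sum of $\xi_L$, the conditional means of the increments and a martingale. By (8), (a) and (c), each part has $L^2$ norm at most $Cs_L$. As $h_L\le s_L$, it follows that $E[\Lambda(\xi_{T\wedge2L});T>L]\le Cs_L^{3/2}$. Summing (11) and using (8) now gives
$$\sum_{L\le n<2L}\frac1n\,E\left[\left(\frac{s_n}{|\xi_n|+h_n}\right)^{1/2};T>n\right]\le C.$$
Since $X^{5/2}Y^{1/4}\le X^5+Y^{1/2}$, this bound, (8) and (9) imply (10). ∎

### Proof of Theorem 1

*Step 1: Decoupling*

Let $a^{(j)}$ be the profile in which players $1,\ldots,j$ take their actual actions and the rest take the actions $a^*$. Set
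$$D_{ij}=\Delta\pi_i(a^{(j)}_{-i},t)-\Delta\pi_i(a^{(j-1)}_{-i},t).$$
These functions are bounded and vanish when $a_j=a_j^*$. Let $\Gamma_\varepsilon$ be the version (6). The sum of the $D_{ij}$ telescopes, so $g_i=\Delta\pi_i(a^*_{-i},t)$. Neither $\hat k$ nor $Q$ depends on $\varepsilon$.

Put $x_n=\hat k(n)-k^*$ and $G_i(x)=H_i(k_i^*+x,k_{-i}^*)$. Then
$$E_n\Delta x_{n,i}=-\frac1n\int K(u)\,G_i(x_{n,i}+h_nu)\,du.\tag{12}$$

*Step 2: Convergence of $\hat k$*

By Assumption 1(b), $G_i(x)$ divided by the density of $t_i$ at $k_i^*+x$ is non-decreasing. As $G_i(0)=0$ and $G_i'(0)>0$, it follows that $xG_i(x)>0$ for $x\ne0$. Since $G_i$ is Lipschitz and $Eg_i^2<\infty$,
$$E_nx_{n+1,i}^2\le(1+b_n)x_{n,i}^2-\frac2n\,x_{n,i}G_i(x_{n,i})+b_n,$$
where $b_n=C(h_n/n+s_n^4)$ is summable.

The lemma of Robbins and Siegmund (1971) states that if non-negative adapted processes satisfy $E_nV_{n+1}\le(1+b_n)V_n-W_n+b_n$ with $\sum b_n<\infty$, then almost surely $V_n$ converges and $\sum W_n<\infty$. So $x_{n,i}^2$ converges and $\sum x_{n,i}G_i(x_{n,i})/n<\infty$. Hence $x_n\to0$ almost surely.

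*Step 3: Finiteness of $Q$*

By (4) there is $\mu>\rho$ such that $xG_i(x)\ge\mu x^2$ for all $i$ and all $|x|\le\delta$, if $\delta$ is small. For large $N$, let $T_N$ be the first $n\ge N$ with $|x_n|>\delta$.

Before $T_N$ the integral in (12) is $G_i(x_{n,i})+O(h_n^2)$, and $h_n^2\le s_n$ because $\gamma\ge1/5$. This gives (a) and (b) of Lemma 3. Assumption 2 gives $E_n|\Delta x_n|^l\le Ch_ns_n^{2l}$ for $l=2,6$, and hence (c). Lemma 1 gives (d).

Almost surely $T_N=\infty$ for all large $N$, so $Q<\infty$ almost surely. By (7),
$$P(k(n)\to k^*)\ge E(1-\varepsilon)^Q.$$
The right-hand side is positive and tends to one as $\varepsilon\to0$. ∎

### Proof of Theorem 2

Following Pemantle (1990) and Benaïm (1999), the proof studies the distance from an invariant manifold. The last step allows for the gap between the upper and lower bounds on the noise.

*Step 1: A Coordinate in the Unstable Directions*

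The bias of the kernel is removed by treating the bandwidth as a state variable. For $w=(k-k^*,h)$, define the $C^2$ vector field $F$ by
$$F_i(w)=-\int K(u)H_i(k+hue_i)\,du\quad(i\le m),\qquad F_{m+1}(w)=-\gamma h,$$
where $e_i$ is the $i$th unit vector. Then $F(0)=0$ and $DF(0)=\operatorname{diag}(J,-\gamma)$.

Let $E^+$ be the sum of the generalised eigenspaces of $DF(0)$ for eigenvalues with positive real part, and $E^-$ the sum of the others. Write $w=w^++w^-$ accordingly. Let $J^+$ be the restriction of $DF(0)$ to $E^+$. Choose an inner product on $E^+$ and $\lambda>0$ with $\langle z,J^+z\rangle\ge2\lambda|z|^2$.

By the centre-stable manifold theorem for $C^2$ fields (see Vanderbauwhede (1989)), there is a $C^2$ map $\chi$ from a neighbourhood of zero in $E^-$ to $E^+$, with $\chi(0)=0$ and $D\chi(0)=0$, to whose graph $F$ is tangent. Put $\psi(w)=w^+-\chi(w^-)$.

The $C^1$ function $\Psi=D\psi\cdot F$ vanishes on the graph, and $D\Psi(0)$ equals $J^+$ on $E^+$. Integrating from the point $w-\psi(w)$ of the graph to $w$ gives $\Psi(w)=(J^++o(1))\psi(w)$. So near zero
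$$\langle\psi,\Psi\rangle\ge\lambda|\psi|^2.\tag{13}$$

By Assumption 1(a)–(b) and the continuity of $\Delta\pi_i$, the off-diagonal entries of $J$ are strictly positive. Its leading eigenvalue, which is positive, therefore has a strictly positive left eigenvector. Extended by a zero, this vector annihilates $E^-$. Hence $\partial\psi/\partial k_1(0)=e_1^+\ne0$.

Choose a ball about $w=0$ on which (13) holds and $\partial\psi/\partial k_1$ is within $|e_1^+|/2$ of $e_1^+$. Extend $\psi$ from this ball to a compactly supported $C^2$ function. Let $U$ be a ball about $k^*$ with less than half that radius, with radius below $1/4$, and small enough for Lemma 1 to apply on a neighbourhood of its closure. These choices do not depend on the version.

Let $T$ be the first $n\ge N$ with $k(n)\notin U$. It suffices to show that $P(T=\infty)=0$ for all large $N$. The conditional estimates below hold on $\{N\le n<T\}$.

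Put $w_n=(k(n)-k^*,h_n)$ and $z_n=\psi(w_n)$. Then $E_n\Delta w_n=F(w_n)/n+O(n^{-2})$, and (1) gives $E_n|\Delta w_n|^2\le Cs_n^2v_n/n$. Since $s_nv_n\to0$, Taylor's theorem yields, uniformly,
$$E_n\Delta z_n=\frac{\Psi(w_n)}n+o\!\left(\frac{s_n}n\right),\qquad E_n|\Delta z_n|^2\le\frac{Cs_n^2v_n}n.\tag{14}$$

*Step 2: A Lower Bound on the Noise*

Let $A_n$ be the event that $|t_1(n)-k_1(n)|\le h_n$ and $t_{-1}(n)\in B_1$. Then $P_n(A_n)\le Ch_n$. On $A_n$ only player 1 revises, and the others play $a^*$. By Lemma 1 and Jensen's inequality,
$$E_n[|\Delta k_1(n)|;A_n]\ge ch_ns_n^2=c/n.$$
Increments larger than $s_n^{3/2}$ contribute at most $Cs_n^{1/2}v_n/n=o(1/n)$ to this expectation. Let $A_n'$ be the rest of $A_n$. On $A_n'$,
$$c|\Delta k_1(n)|-Ch_n/n\le|\Delta z_n|\le Cs_n^{3/2}.$$
So $E_n[|\Delta z_n|;A_n']\ge c/n$. By the Cauchy–Schwarz inequality there is $c_0>0$ such that, for every $\delta>0$ and all $n$ large enough given $\delta$,
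$$E_n\left[|\Delta z_n|^2;|\Delta z_n|\le\delta s_n\right]\ge\frac{c_0}{n^2h_n}=\frac{c_0s_n^2}n.\tag{15}$$

*Step 3: A Submartingale*

Let $\sigma_n=\delta s_n$ and $Z_n=(|z_n|^2+\sigma_n^2)^{1/2}$. For a non-zero vector $y$ and a unit vector $u$,
$$|y|\ge\langle y,u\rangle+\frac{|y^\perp|^2}{2|y|},$$
where $y^\perp$ is the part of $y$ orthogonal to $u$. Apply this to $y=(z_{n+1},\sigma_n)$ and $u=(z_n,\sigma_n)/Z_n$. Here $|y^\perp|\ge|\Delta z_n|\sigma_n/Z_n$, and $|y|\le2Z_n$ if $|\Delta z_n|\le\sigma_n$. Also $Z_{n+1}\ge|y|-\rho\sigma_n/n$. For large $n$, (13)–(15) therefore give
$$nE_n\Delta Z_n\ \ge\ \frac{\lambda|z_n|^2}{Z_n}-\sigma_n+\frac{c_0\sigma_n^2s_n^2}{4Z_n^3}\ \ge\ \lambda Z_n-(1+\lambda)\sigma_n+\frac{c_0\sigma_n^4}{4\delta^2Z_n^3}.$$

Let $R=2(1+\lambda)/\lambda$ and fix $\delta$ with $c_0/(4\delta^2R^3)\ge1+\lambda$. If $Z_n\ge R\sigma_n$, the negative term is at most half of the first. Otherwise it is at most the last. Thus for large $N$,
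$$Z_n\ge\delta s_n,\qquad E_n\Delta Z_n\ge\frac{\lambda Z_n}{2n},\qquad E_n(\Delta Z_n)^2\le\frac{C_1s_n^2v_n}n.\tag{16}$$

*Step 4: Escape*

Define
$$\theta_n=\frac{\lambda\delta}{4C_1\sup_{l\ge n}s_lv_l},\qquad Y_n=\theta_nZ_n.$$
The sequence $\theta_n$ is non-decreasing. By (5) it lies between two multiples of $1/(s_nv_n)$, so $Y_n\ge c/v_n$. By (16), $d=\theta_n\Delta Z_n$ satisfies $E_nd\ge\lambda Y_n/(2n)$ and $E_nd^2\le\lambda Y_n/(4n)$. As $Y_{n+1}\ge Y_n+d\ge0$,
$$\frac1{1+Y_{n+1}}\le\frac1{1+Y_n+d}\le\frac1{1+Y_n}-\frac{d-d^2}{(1+Y_n)^2}.$$
Hence
$$E_n\frac1{1+Y_{n+1}}\le\frac1{1+Y_n}-\frac{\lambda Y_n}{4n(1+Y_n)^2}.$$
By supermartingale convergence, almost surely on $\{T=\infty\}$ the sequence $Y_n$ has a limit in $[0,\infty]$ and $\sum Y_n/(n(1+Y_n)^2)<\infty$. A finite limit would imply $\sum1/(nv_n)<\infty$, whereas (2) fails. So $Y_n\to\infty$ on $\{T=\infty\}$.

Let $M_n$ be the martingale part of $Z_{n\wedge T}$. By (16) and (5) it converges, and
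$$E(M_\infty-M_n)^2\le Cs_n^2v_n.$$
On $\{T=\infty\}$ the process $Z_n$ is bounded, so its increasing compensator converges. By (16), $\sum Z_n/n<\infty$, and thus $\liminf Z_n=0$. Since $Z_l\ge Z_n+M_l-M_n$ for $l\ge n$, it follows that $Z_n\le M_n-M_\infty$ on this event. Therefore
$$E[Y_n^2;T=\infty]\le C\theta_n^2s_n^2v_n\le C.$$
Fatou's lemma now gives $P(T=\infty)=0$. ∎

### Proof of Theorem 3

*Step 1: The Dynamic without Prizes*

In (6) take $k^*=0$, $\varepsilon=1/2$, $D_{76}=496(a_6-a_6^*)$ and all other $D_{ij}=0$. Since $496=16\cdot31$ and $\int uK(u)\,du=0$,
$$E_n\Delta\hat k(n)=\hat J\hat k(n)/n\tag{17}$$
whenever all the windows lie in $[-1,1]$, where $\hat J$ is $J$ with the entry $J_{76}=1$ replaced by $-30$.

The subspace $V=\{k:k_1+\cdots+k_5=0,\ k_6=k_7=0\}$ and its orthogonal complement are invariant under $\hat J$. On $V$, both $J$ and $\hat J$ act as $4S-(\sqrt5-1)I$. As $4\cos(2\pi/5)=\sqrt5-1$, the eigenvalues there are $\pm\mathrm i\omega$, with $\omega=4\sin(2\pi/5)$, and a pair with real part $-2\sqrt5$.

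On $V^\perp$ the first five cutoffs have a common value $\bar k$. In the coordinates $(\bar k,k_6,k_7)$, $\hat J$ acts as
$$\begin{pmatrix}5&1&10\\10&-20&1\\1&-30&-20\end{pmatrix}.$$
The characteristic polynomial is $z^3+35z^2+210z+449$. Substituting $z=y-1$ gives $y^3+32y^2+143y+273$. Its coefficients are positive and $32\cdot143>273$, so by the Routh–Hurwitz criterion all three eigenvalues have real part below $-1$.

Thus $\mathbb R^7=\Pi\oplus\Sigma$, where both summands are invariant under $\hat J$. The plane $\Pi\subset V$ can be identified with $\mathbb C$ so that $J$ and $\hat J$ act on it as multiplication by $\mathrm i\omega$. The space $\Sigma$ has an inner product with $\langle x,\hat Jx\rangle\le-|x|^2$. Write $\hat k(n)=\zeta_n+x_n$ accordingly. Note that $\hat k_6(n)$ and $\hat k_7(n)$ are linear functions of $x_n$.

Fix $\delta>0$ so that $\mathcal D=\{|\zeta|\le\delta,\ |x|\le\delta\}$ lies in $U\cap[-1/20,1/20]^7$. Let
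$$\mathcal O=\{|\zeta-\delta/2|<\delta/8,\ |x|<\delta/2\}.$$

*Step 2: Reaching $\mathcal O$*

Suppose that all the opponents of player $i$ draw positive types above their windows. Then they do not revise, and
$$g_i=4|J_{ii}|t_i+8\sum_{j\ne i}J_{ij}\ge8\qquad\text{if }t_i\ge-1/10.\tag{18}$$
Symmetrically, $g_i\le-8$ if $t_i\le1/10$ and they draw negative types below their windows.

At any stage there is positive probability that nobody revises. Once $h_n\le1/20$, there is also positive probability that player $i$ alone moves, towards any given target in $[-1/20,1/20]$, by an amount between $2s_n^2$ and $Cs_n^2$. Here $C$ is uniform over bounded sets of cutoffs.

Since $s_n\to0$ and $\sum s_n^2=\infty$, one can wait until the steps are small, bring the coordinates in turn close to those of a point of $\mathcal O$, and then wait again. Hence $P(\hat k(N)\in\mathcal O)>0$ for all large $N$.

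*Step 3: Cycling*

Take $N$ large and let $T$ be the first $n\ge N$ with $\hat k(n)\notin\mathcal D$. Before $T$, (17) holds and $E_n|\Delta\hat k(n)|^l\le Ch_ns_n^{2l}$ for $l=2,6$. So $E_n|x_{n+1}|^2\le|x_n|^2+Cs_n^2/n$. On $\{\hat k(N)\in\mathcal O\}$, the maximal inequality for non-negative supermartingales gives
$$P_N\left(\sup_{n\ge N}|x_{n\wedge T}|>\delta\right)\le\frac14+\frac{Cs_N^2}{\delta^2}.$$

Let $\beta_n=\prod_{l=N}^{n-1}(1+\mathrm i\omega/l)$. For large $N$ one has $1\le|\beta_n|\le4/3$, and $\beta_n\exp(-\mathrm i\omega\log n)$ has a non-zero limit. By (17), $\zeta_{n\wedge T}/\beta_{n\wedge T}$ is a martingale whose increments have total variance at most $Cs_N^2$. It therefore converges, and the probability that it ever moves more than $\delta/8$ from $\zeta_N$ is at most $Cs_N^2/\delta^2$.

For large $N$ there is thus an event $A$ of positive probability, determined by the types, on which $\hat k(N)\in\mathcal O$ and neither exceptional event occurs. On $A$ the stopped process satisfies $|x|\le\delta$ and $\delta/4\le|\zeta|\le\delta$. So $T=\infty$, and $\zeta_n\exp(-\mathrm i\omega\log n)$ has a non-zero limit.

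Lemma 3 applies to $x_n$ with $i=7$, $j=6$ and $\mu=1$, condition (d) following from (18). Hence $x_n\to0$ and $Q<\infty$ almost surely on $A$. By (7), with positive probability $A$ occurs and $k(n)=\hat k(n)$ for all $n$.

Since $\log n$ diverges and its increments tend to zero, the limit points of $k(n)$ then form a whole circle of positive radius in $\Pi\cap\mathcal D$. On this circle $-H(k)=Jk\ne0$. It is therefore a periodic orbit of the mean dynamic and contains no equilibrium. ∎
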